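# The Cost of an Exponential Throughput-Violation Ratio in Wireless Rate Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter that learns its data rate under a latency constraint can be scored by the ratio of its cumulative throughput to its expected constraint violation. We ask how much throughput must be given up for this ratio to grow like $e^{\rho T}$ over $T$ transmission intervals on every feasible channel. We assume only that packet success probabilities do not increase with the rate, and we find the exact answer for every $\rho>0$ and every channel. It is the best value in a one-parameter family of linear programs, and it uses at most three rates. A single algorithm, Con-PG, attains it asymptotically on all channels at once, with expected violation at most $e^{-\rho T}$ for every $T$. Knowledge of the horizon is essential: without it, any fixed $\rho>0$ forces the throughput down to that of the lowest rate. Exponents proportional to the channel's unknown margin remain attainable, and we determine their exact cost as well.

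## 1. Introduction

High data rates carry more bits per packet but lose more packets, and lost packets cause delay. Saxena et al. (2019) model this conflict as a multi-armed bandit in which throughput is maximized subject to an average packet success probability of at least $\tau$. They propose constrained Thompson sampling (Con-TS) and evaluate it by the *throughput-violation ratio* $\mathcal W(T)$. A violation bound of order $\sqrt T$ guarantees a ratio of order $\sqrt T$.

The ratio can be made far larger. The lowest rate is the most reliable one, so it meets the constraint whenever any mixture does. A transmitter that never leaves it has an infinite ratio and a poor throughput. This raises the question of what lies between these two operating points. *What is the largest throughput compatible with $\mathcal W(T)\ge e^{\rho T}$ on every feasible channel?*

At this scale the violation is governed by rare runs, in which the channel looks better than it is for a constant fraction of the session. The transmitter must therefore be able to abandon its plan at any time and still recover. Moreover, it does not know how fast it can recover, because the margin by which the lowest rate exceeds $\tau$ is unknown.

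**Our Contributions:**

(i) We show that exponent $\rho$ imposes two conditions on the long-run mixture of rates (Theorem 5). An *entry condition* fixes the time that must be spent at the lowest rate. A *terminal condition* requires enough evidence that the final mixture is feasible.

(ii) We prove that these two conditions imply all the intermediate recovery conditions, provided that the lowest rate is used first (Lemma 4). Consequently one algorithm is optimal on every channel (Theorem 6).

(iii) For an unknown horizon, we prove that a fixed exponent rules out any gain over the lowest rate. We then find the optimal throughput for exponents proportional to the margin (Theorem 7).

## 2. Related Work

The reward-violation ratio was used by Chen et al. (2018) for web link selection and by Saxena et al. (2019) for rate selection. Saxena et al. (2020) bound the plays of suboptimal arms logarithmically, with $O(\sqrt T)$ total regret and violation. Given a Slater constant, Liu et al. (2021) obtain zero violation when the positive part is taken outside the expectation, and a pathwise violation probability of $e^{-\Omega(\sqrt T)}$. Aggarwal (2026) proves a worst-case trade-off between regret and budget violation under noisy constraints. Monotone success probabilities have been exploited in unconstrained rate selection by Combes et al. (2014) and Gupta et al. (2019).

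The closest algorithms come from conservative and safe bandits (Wu et al., 2016; Pacchiano et al., 2021; Genalti et al., 2025). We borrow from Wu et al. the idea of testing a proposed action and reverting to a default arm if the test fails. The failure probability in these works can be set to $e^{-\rho T}$. This bounds the loss in terms of the number of arms and a known safety allowance, but does not identify the optimal loss on a given instance. We identify that loss exactly, and we need no known margin.

For offline decisions, Van Parys et al. (2021) show that relative entropy balls give the least conservative rule whose disappointment probability decays at a prescribed exponential rate. Our terminal condition is the counterpart of their result. The entry and recovery conditions arise because the transmitter collects its own data and is charged for doing so.

Regret tails in unconstrained bandits are studied by Fan and Glynn (2021) and Simchi-Levi et al. (2022). Like theirs, our lower bounds use the change of measure of Lai and Robbins (1985). Exponential error criteria need not admit an algorithm that is optimal on all instances, as Degenne (2023) shows for fixed-budget identification. Rate selection does admit one.

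## 3. Model and Objectives

### 3.1 Wireless Link Model

There are $K\ge2$ known rates $0<r_1<\dots<r_K$ and a target $\tau\in(0,1)$. A channel is a vector of success probabilities, and the feasible monotone channels form the set
$$\mathcal M=\{\nu\in[0,1]^K:\ \nu_1\ge\dots\ge\nu_K,\ \nu_1\ge\tau\}.$$
We call rate 1 the *base rate* and $\nu_1-\tau$ the *margin*.

In interval $t$, a policy uses the past and its own randomness to choose a vector $p(t)$ in the probability simplex $\mathcal S$, whose vertices are $e_1,\dots,e_K$. It draws a rate from $p(t)$ and observes a Bernoulli acknowledgement. Let $N_k(t)$ and $S_k(t)$ count the uses and successes of rate $k$ up to time $t$, and put $P(t)=\sum_{i\le t}p(i)$. A policy may depend on $T$ unless it is called *horizon-free*.

With $R_\nu(p)=\sum_kp_kr_k\nu_k$, the average throughput, the violation and their ratio are
$$\Theta_\nu(T)=\mathbb E_\nu R_\nu\!\left(\tfrac{P(T)}T\right),\qquad \mathcal V_\nu(T)=\mathbb E_\nu\big[(T\tau-P(T)\cdot\nu)_+\big],\qquad \mathcal W_\nu(T)=\frac{T\,\Theta_\nu(T)}{\mathcal V_\nu(T)}.$$
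The last two are the metrics of Saxena et al. (2019).

Define the *debt* $B_t(\nu)=\sum_kP_k(t)(\nu_1-\nu_k)$. For $\nu\in\mathcal M$ it never decreases, and the base rate leaves it unchanged. Also,
$$T\tau-P(T)\cdot\nu=B_T(\nu)-T(\nu_1-\tau).\tag{1}$$

### 3.2 Optimal Rate Selection

For $\rho>0$, a policy is **$\rho$-reliable** if
$$\limsup_{T\to\infty}T^{-1}\log\mathcal V_\nu(T)\le-\rho\qquad\text{for every }\nu\in\mathcal M.$$
The numerator of $\mathcal W_\nu(T)$ lies between $r_1(T\tau-\mathcal V_\nu(T))$ and $r_KT$. Reliability is therefore equivalent to $\mathcal W_\nu(T)\ge e^{\rho T-o(T)}$ on every channel.

Let $d(a,b)$ be the Bernoulli Kullback-Leibler divergence, and let $d_+(a,b)=d(a,b)\mathbf 1\{a>b\}$. For weights $n\ge0$, write $D_n(\mu,\nu)=\sum_kn_kd(\mu_k,\nu_k)$, with $0\cdot\infty=0$. For any $\mu\in[0,1]^K$, define
$$J_\mu(p)=\min\{D_p(\mu,\nu):\nu\in[0,1]^K,\ p\cdot\nu\le\tau\},\qquad I_\mu(p)=\min\{p_1d_+(\mu_1,\tau),\,J_\mu(p)\}.$$
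We will prove that the best throughput of a $\rho$-reliable policy on $\mu\in\mathcal M$ is
$$F(\mu,\rho)=\max_{p\in\mathcal P(\mu,\rho)}R_\mu(p),\qquad \mathcal P(\mu,\rho)=\{e_1\}\cup\{p\in\mathcal S:I_\mu(p)\ge\rho\}.\tag{2}$$
The entry condition is $p_1d(\mu_1,\tau)\ge\rho$, and the terminal condition is $J_\mu(p)\ge\rho$.

To make (2) explicit, put
$$v(a,\eta)=\frac{2a}{1+\eta+\sqrt{(1+\eta)^2-4\eta a}},\qquad \phi(a,\eta)=d(a,v(a,\eta))+\eta\,v(a,\eta).$$
By Lemma 1 below, $F(\mu,\rho)$ is the larger of $r_1\mu_1$ and the best value, over $\eta>0$, of the linear program
$$\underset{p\in\mathcal S}{\text{maximize}}\ \sum_kp_kr_k\mu_k\quad\text{subject to}\quad\sum_kp_k\phi(\mu_k,\eta)\ge\eta\tau+\rho,\qquad p_1d(\mu_1,\tau)\ge\rho.\tag{3}$$

## 4. Constrained Rate Selection with a Posterior Guard

### 4.1 Algorithm

Con-PG maintains the same posterior as Con-TS. Let $f_t$ be its density on $[0,1]^K$, the product of the $\mathrm{Beta}(1+S_k(t),\,1+N_k(t)-S_k(t))$ densities. A *guard* rejects any proposal that would make a violation unavoidable on a channel whose density is not yet negligible.

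**Algorithm 1: Con-PG**

**Input:** rates, $\tau$, $\rho$, $T$. Set $n_0=\lceil\sqrt T\rceil$ and $\delta=T^{-1/5}$.

For $t=1,\dots,T$:

1. **Explore.** If some rate has been used fewer than $n_0$ times, propose $q=e_k$ for the lowest such rate $k$ and go to step 4.
2. **Plan (once).** Let $\bar\mu_k$ be the mean of the first $n_0$ outcomes of rate $k$, and put $\mu_k^-=(\bar\mu_k-\delta)_+$. Let $\hat p$ solve (2) with $(\mu^-,\tau+\delta,\rho+\delta)$ in place of $(\mu,\tau,\rho)$.
3. **Propose.** If $N_1(t-1)<\hat p_1T$, propose $q=e_1$. Otherwise propose $q=(0,\hat p_2,\dots,\hat p_K)/(1-\hat p_1)$.
4. **Guard.** Reject $q$ if some $\nu\in\mathcal M$ satisfies
$$f_{t-1}(\nu)\ge e^{-\rho T}/T\quad\text{and}\quad B_{t-1}(\nu)+\nu_1-q\cdot\nu>T(\nu_1-\tau).$$
5. **Transmit.** Use $p(t)=e_1$ after a rejection and $p(t)=q$ otherwise. Update the posterior.

### 4.2 Unknown Horizon

Without a horizon, a debt incurred now may still be outstanding much later, when a much smaller violation is required. We therefore consider the exponent $\theta(\nu_1-\tau)$ for a constant $\theta>0$. Put
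$$g_\mu(p,\nu)=D_p(\mu,\nu)-\theta(\nu_1-p\cdot\nu),$$
$$\mathcal Q(\mu,\theta)=\{p\in\mathcal S:\ g_\mu(p,\nu)\ge0\text{ for all }\nu\in\mathcal M\text{ with }p\cdot\nu<\tau\},$$
and let $F^\infty(\mu,\theta)$ be the supremum of $R_\mu$ over $\mathcal Q(\mu,\theta)$.

The horizon-free guard rejects $q$ if, for some $\nu\in\mathcal M$, the proposed debt $B'=B_{t-1}(\nu)+\nu_1-q\cdot\nu$ satisfies
$$B'>t(\nu_1-\tau)\quad\text{and}\quad f_{t-1}(\nu)\ge e^{-\theta B'}.\tag{4}$$
The proposals used with this guard are given in Sec. 8.5.

### 4.3 Structural Properties

Let $\mu\in\mathcal M$ with $\mu_1>\tau$. Let $\mathrm{OPT}$ be the maximum of $R_\mu(p)$ subject to $p\cdot\mu\ge\tau$, attained at $p^*$. Put $b=\rho/d(\mu_1,\tau)$.

**Three rates suffice.** If $b\ge1$, only the base rate is allowed. Otherwise, substitute $p=be_1+(1-b)p'$ in (3). This leaves one inequality on $p'\in\mathcal S$, so an optimal $p'$ needs at most two rates.

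**Small exponents are cheap.** By Pinsker's and Jensen's inequalities, $J_\mu(p)\ge2(p\cdot\mu-\tau)_+^2$. Using the mixture $(1-x)p^*+xe_1$ gives
$$F\big(\mu,\,2x^2(\mu_1-\tau)^2\big)\ge(1-x)\,\mathrm{OPT},\qquad 0<x\le1.$$
Similarly, $J_\mu(p)\ge\theta$ implies $p\in\mathcal Q(\mu,\theta)$, so $F^\infty$ comes arbitrarily close to $\mathrm{OPT}$ as $\theta\to0$.

**No exponent is free.** If $I_\mu(p)>0$, then $p_1>0$ and $p\cdot\mu>\tau$. Such a $p$ attains $\mathrm{OPT}$ only if it maximizes $R_\mu$ over all of $\mathcal S$, which forces $\mathrm{OPT}=r_1\mu_1$. Hence $F<\mathrm{OPT}$ whenever the base rate is suboptimal.

**A slack constraint still costs throughput.** Suppose that $k^*$ maximizes $r_k\mu_k$ and that $\rho\le d_+(\mu_{k^*},\tau)$. By Lemma 1, $J_\mu(be_1+(1-b)e_{k^*})\ge J_\mu(e_{k^*})\ge\rho$. Only the entry condition matters, and
$$F(\mu,\rho)=\mathrm{OPT}-\rho\,\frac{\mathrm{OPT}-r_1\mu_1}{d(\mu_1,\tau)}.\tag{5}$$

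### 4.4 Computational Complexity

The plan requires one search over $\eta$, with a small linear program at each point. Since $f_t$ is log-concave, the guard in Algorithm 1 maximizes an affine function over a convex subset of $\mathbb R^K$.

## 5. Theoretical Analysis

### 5.1 Preliminaries

The first three lemmas are standard in substance and are proved in Sec. 8.1. Lemma 2 is the method of mixtures (Robbins, 1970), in the prior-posterior form of Waudby-Smith and Ramdas (2020).

**Lemma 1.** *We have $J_\mu(p)=\max_{\eta\ge0}\{\sum_kp_k\phi(\mu_k,\eta)-\eta\tau\}$, and $\phi(\cdot,\eta)$ is strictly increasing for $\eta>0$. The function $I_\mu(p)$ is continuous in $(\mu,p,\tau)$ and nondecreasing in each $\mu_k$. If $\mu\in\mathcal M$ and $J_\mu(p)<\rho\le p_1d(\mu_1,\tau)$, then some $\nu\in\mathcal M$ has $\nu_1>\tau$, $p\cdot\nu<\tau$, $D_p(\mu,\nu)<\rho$, and all $d(\mu_k,\nu_k)$ finite.*

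**Lemma 2.** *For every policy, channel $\nu$ and $\beta\ge0$, we have $\mathbb P_\nu(\exists t:f_t(\nu)\le e^{-\beta})\le e^{-\beta}$. If $L_t$ is the likelihood and $\hat\mu(t)$ the vector of empirical means, then*
$$f_t(\nu)\le(t+1)^K\frac{L_t(\nu)}{\max L_t}=(t+1)^Ke^{-D_{N(t)}(\hat\mu(t),\nu)}.\tag{6}$$

**Lemma 3.** *Let all $d(\mu_k,\nu_k)$ be finite. Along a sequence $T\to\infty$, let $A_T$ be an event determined at a stopping time $s\le T$. Suppose that $\mathbb P_\mu(A_T)$ is bounded away from zero and that $D_{P(s)}(\mu,\nu)\le aT$ on $A_T$. Then $\mathbb P_\nu(A_T)\ge e^{-aT-o(T)}$.*

The next lemma is the main step. Consider a transmitter that has completed its base-rate share $p_1$ and a fraction $u$ of the rest of its plan. Condition (7) describes the channels on which an immediate return to the base rate would leave no slack. The lemma says that the evidence against these channels is weakest at $u=0$ or at $u=1$.

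**Lemma 4.** *Let $\mu\in\mathcal M$ with $\mu_1>\tau$, let $p\in\mathcal S$ and $u\in[0,1]$, and put $n=(p_1,up_2,\dots,up_K)$. If $\nu\in[0,1]^K$ satisfies*
$$\nu_1-\sum_kn_k(\nu_1-\nu_k)\le\tau,\tag{7}$$
*then $D_n(\mu,\nu)\ge I_\mu(p)$.*

The proof is in Sec. 8.2.

### 5.2 Matching Bounds

**Theorem 5.** *For every $\rho$-reliable policy and every $\mu\in\mathcal M$, the distance from $P(T)/T$ to $\mathcal P(\mu,\rho)$ tends to zero in $\mathbb P_\mu$-probability. Hence*
$$\limsup_{T\to\infty}\Theta_\mu(T)\le F(\mu,\rho).$$
*This holds even if reliability is required only on channels with positive margin.*

*Sketch of the proof:* If the entry condition fails, a channel with a tiny margin mimics $\mu$ until a small debt has been incurred. If the terminal condition fails, the channel from Lemma 1 mimics $\mu$ for the whole session. Each event is exponentially more likely than $e^{-\rho T}$. See Sec. 8.3.

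**Theorem 6.** *For every $\rho>0$, Con-PG satisfies*
$$\mathcal V_\nu(T)\le e^{-\rho T}\qquad\text{for all }T\ge1\text{ and }\nu\in\mathcal M,$$
$$\lim_{T\to\infty}\Theta_\mu(T)=F(\mu,\rho)\qquad\text{for all }\mu\in\mathcal M.$$

*Sketch of the proof:* The guard alone gives the violation bound. The plan therefore only has to be accurate with probability tending to one, and $\sqrt T$ samples per rate are enough. By Lemma 4, the guard does not interrupt an accurate plan on a typical run. See Sec. 8.4.

**Theorem 7.** *The following hold for horizon-free policies.*

*(a) If a policy is $\rho$-reliable for some $\rho>0$, even only on channels with positive margin, then $\Theta_\mu(T)\to r_1\mu_1$ for every $\mu\in\mathcal M$.*

*(b) If $\mathcal V_\nu(T)\le e^{-\theta(\nu_1-\tau)T+o(T)}$ for every $\nu\in\mathcal M$, then $\limsup_T\Theta_\mu(T)\le F^\infty(\mu,\theta)$ for every $\mu\in\mathcal M$.*

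*(c) For all $\theta,\varepsilon>0$, there is one policy with*
$$\mathcal V_\nu(T)\le\theta^{-1}e^{-\theta(\nu_1-\tau)T}\qquad\text{for all }T\ge1\text{ and }\nu\in\mathcal M,$$
*and with $\liminf_T\Theta_\mu(T)\ge F^\infty(\mu,\theta)-\varepsilon$ for all $\mu\in\mathcal M$ such that $\tau<\mu_1<1$.*

*Sketch of the proof:* By (1), a debt $B$ causes a violation until time $B/(\nu_1-\tau)$. Applying the violation requirement at that later time gives (a) and (b). For (c), the segment from any point of $\mathcal Q$ to $e_1$ stays in $\mathcal Q$, so a transmitter that falls back to the base rate can always resume its plan. See Sec. 8.5.

## 6. Numerical Results

We evaluate the formulas on the four WiFi scenarios of Saxena et al. (2019), with $\tau=0.75$. These are limiting values, not simulations. The last column is the exponent at which only the base rate remains available.

| Scenario | $\mathrm{OPT}$ (Mbps) | $r_1\mu_1$ (Mbps) | $d(\mu_1,\tau)$ |
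|---|---|---|---|
| Gradual | 10.30 | 5.70 | 0.144 |
| Lossy | 7.80 | 5.40 | 0.072 |
| Steep | 21.60 | 5.94 | 0.243 |
| Linear | 9.43 | 6.00 | 0.288 |

In the Steep scenario, (5) gives $F\approx21.6-64.5\rho$ Mbps for $\rho\le0.072$. In the Gradual scenario with $\rho=10^{-3}$, weights of about $0.007$, $0.779$ and $0.214$ on 6, 12 and 18 Mbps meet both conditions and give about $10.02$ Mbps. An exponentially growing ratio thus costs less than 3% of the throughput there.

## 7. Conclusions and Future Work

We have determined the throughput that each monotone channel can sustain when the throughput-violation ratio must grow at a given exponential rate. With a known horizon, two conditions describe the answer and one algorithm attains it everywhere. With an unknown horizon, the exponent must shrink with the margin.

Our violation bounds hold at every horizon, but our throughput results are asymptotic. The optimal second-order term remains open. It would also be useful to know whether Lemma 4 extends to several constraints.

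## 8. Appendices

### 8.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Differentiation, with a direct check at $a\in\{0,1\}$, shows that $v(a,\eta)$ minimizes $d(a,v)+\eta v$ over $v\in[0,1]$. Hence $J_\mu(p)\ge\sum_kp_k\phi(\mu_k,\eta)-\eta\tau$ for every $\eta\ge0$. If $p\cdot\mu<\tau$, both sides vanish at $\eta=0$.

Otherwise, put $\nu_k(\eta)=v(\mu_k,\eta)$. This vector is continuous in $\eta$, equals $\mu$ at $\eta=0$, and tends to zero as $\eta\to\infty$. Let $\eta_0$ be the largest $\eta$ with $p\cdot\nu(\eta)\ge\tau$. Then $p\cdot\nu(\eta_0)=\tau$. So equality holds at $\eta_0$, and $J_\mu(p)=D_p(\mu,\nu(\eta_0))$.

For $0\le\kappa<1$, joint convexity gives $d(\kappa a,\kappa v)\le\kappa\,d(a,v)$. Thus $\phi(\kappa a,\eta)\le\kappa\,\phi(a,\eta)$. Since $\phi(a,\eta)>0$ for $a,\eta>0$, both monotonicity claims follow.

The explicit formula shows that $\phi$ is continuous. Taking $v=\tau/2$ gives $\phi(a,\eta)\le\log(2/\tau)+\eta\tau/2$. The maximum may therefore be restricted to $\eta\le(2/\tau)\log(2/\tau)$, which proves that $J$ and $I$ are continuous.

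For the last claim, take $\nu=\mu$ if $p\cdot\mu<\tau$. Otherwise take $\nu=\nu(\eta)$ with $\eta$ slightly above $\eta_0$. In both cases $p\cdot\nu<\tau$, $D_p(\mu,\nu)<\rho$, and all divergences are finite. The vector is monotone because $v$ increases in $a$. Finally, $\nu_1\le\tau$ would give $D_p(\mu,\nu)\ge p_1d(\mu_1,\tau)\ge\rho$, so $\nu_1>\tau$. ∎

*Proof of Lemma 2.* Under $\nu$, the process $1/f_t(\nu)=\int L_t(\nu')/L_t(\nu)\,\mathrm d\nu'$ is a nonnegative supermartingale starting at 1. Ville's maximal inequality gives the first claim. For (6), apply to each rate the bound
$$\int_0^1v^S(1-v)^{N-S}\,\mathrm dv=\frac1{(N+1)\binom NS}\ge\frac{\max_vv^S(1-v)^{N-S}}{N+1}.\qquad∎$$

*Proof of Lemma 3.* Let $\Lambda_t=\log(L_t(\mu)/L_t(\nu))$. Under $\mu$, the process $\Lambda_t-D_{P(t)}(\mu,\nu)$ is a martingale with bounded increments. With probability tending to one, it stays below $T^{2/3}$ up to time $T$. Therefore
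$$\mathbb P_\nu(A_T)\ge\mathbb E_\mu\big[\mathbf 1_{A_T}e^{-\Lambda_s}\big]\ge\big(\mathbb P_\mu(A_T)-o(1)\big)e^{-aT-T^{2/3}}.\qquad∎$$

### 8.2 Proof of Lemma 4

The cases $p_1\in\{0,1\}$ are immediate, so let $0<p_1<1$. The sums below run over $k\ge2$ with $p_k>0$. Put
$$w_k=\frac{p_k}{1-p_1},\qquad x=u(1-p_1),\qquad y=\nu_1,$$
$$z=\sum w_k\nu_k,\qquad m=\sum w_k\mu_k,\qquad G=\sum w_kd(\mu_k,\nu_k).$$
We minimize
$$c=p_1d(\mu_1,y)+xG\qquad\text{subject to}\qquad(1-x)y+xz\le\tau,$$
jointly over $x\in[0,1-p_1]$ and $\nu\in[0,1]^K$. A minimizer exists by compactness and lower semicontinuity. Suppose that its value satisfies $c<I_\mu(p)$.

**Step 1: location of the minimizer.** If $y\le\tau$, then $c\ge p_1d(\mu_1,\tau)$. So $y>\tau$, which forces $x>0$, $z<\tau$ and $G<\infty$. If $x=1-p_1$, then $c\ge J_\mu(p)$. So $x<1-p_1$.

Suppose that $y\ge m$. Define $\nu'_1=y$ and $\nu'_k=u\nu_k+(1-u)\mu_k$ for $k\ge2$. Then
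$$p\cdot\nu'=p_1y+xz+(1-p_1-x)m\le(1-x)y+xz\le\tau.$$
Convexity gives $D_p(\mu,\nu')\le c$, contradicting $c<J_\mu(p)$. Hence
$$z<\tau<y<m\le\mu_1.$$
The constraint is tight, since otherwise raising $y$ would reduce $c$. Thus $x=(y-\tau)/(y-z)$.

**Step 2: a first-order condition.** Let $h(a)=a(1-a)$ and $s(a)=(\mu_1-a)/h(a)$, so that $\partial_a d(\mu_1,a)=-s(a)$. Note that $s(y)>0$.

If $\nu_k<\mu_k$, then $0<\nu_k<1$ because $G$ is finite. Raise $\nu_k$ by a small $\zeta>0$ and lower $y$ by $xw_k\zeta/(1-x)$. This preserves the constraint, so the derivative of the cost in $\zeta$ is nonnegative. That is,
$$\frac{\mu_k-\nu_k}{h(\nu_k)}\le\frac{p_1}{1-x}\,s(y)\le s(y).$$
Thus $\mu_k-\nu_k\le s(y)h(\nu_k)$, and this also holds trivially when $\nu_k\ge\mu_k$. Averaging with weights $w_k$ and using the concavity of $h$ gives $m-z\le s(y)h(z)$.

Put $\ell=y-z$, so that $0<\ell<m-z$. Since $h(z)=h(y)-\ell(1-2y)-\ell^2$, we obtain
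$$\ell\,\big[1+s(y)(1-2y)\big]\le s(y)h(y).\tag{8}$$

**Step 3: a second-order condition.** Keep $\nu_2,\dots,\nu_K$ fixed. Replace $y$ by a nearby value $a$, and replace $x$ by $(a-\tau)/(a-z)$. By Step 1, this is feasible on both sides of $y$. The resulting cost $c(a)$ satisfies
$$(a-z)^2c'(a)=G(\tau-z)-p_1s(a)(a-z)^2.$$
At the minimum, $c'(y)=0$ and $c''(y)\ge0$. Therefore the derivative of $s(a)(a-z)^2$ at $a=y$ is nonpositive. Since $s'(a)=-[1+s(a)(1-2a)]/h(a)$, this says
$$\ell\,\big[1+s(y)(1-2y)\big]\ge2s(y)h(y).$$
As $s(y)h(y)>0$, this contradicts (8). ∎

### 8.3 Proof of Theorem 5

By compactness, it suffices to show that each $p\notin\mathcal P(\mu,\rho)$ has a neighborhood $U$ in $\mathcal S$ with $\mathbb P_\mu(P(T)/T\in U)\to0$. Such a $p$ has $p_1<1$.

**Case 1: $p_1d(\mu_1,\tau)<\rho$.** Choose $c>0$ small enough that, with $\gamma=c\tau/4$, we have $p_1+2c\le1$, $\tau+\gamma<1$ and
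$$a:=(p_1+c)\,d(\mu_1,\tau+\gamma)+2c\log(2/\tau)<\rho.$$
Let $\nu=(\tau+\gamma,\tau/2,\dots,\tau/2)$ and $U=\{q:q_1<p_1+c\}$. Let $s$ be the first time at which $\sum_{k\ge2}P_k\ge cT$, and put
$$A_T=\{s\le T,\ P_1(s)\le(p_1+c)T\}.$$
The event $P(T)/T\in U$ implies $A_T$.

For large $T$, we have $D_{P(s)}(\mu,\nu)\le aT$ on $A_T$, because $d(\cdot,\tau/2)\le\log(2/\tau)$. We also have $B_T(\nu)\ge cT\tau/2=2\gamma T$ on $A_T$. By (1), $\mathcal V_\nu(T)\ge\gamma T\,\mathbb P_\nu(A_T)$. Lemma 3 now contradicts reliability unless $\mathbb P_\mu(A_T)\to0$.

**Case 2: $J_\mu(p)<\rho\le p_1d(\mu_1,\tau)$.** Take $\nu$ from Lemma 1. For some $c>0$, all $q$ in a neighborhood $U$ of $p$ satisfy $q\cdot\nu\le\tau-c$ and $D_q(\mu,\nu)\le\rho-c$. With $A_T=\{P(T)/T\in U\}$, we get $\mathcal V_\nu(T)\ge cT\,\mathbb P_\nu(A_T)$. Lemma 3 with $s=T$ again forces $\mathbb P_\mu(A_T)\to0$.

Both alternative channels have positive margin. ∎

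### 8.4 Proof of Theorem 6

**Violation.** Let $\nu$ be the true channel. If $f_t(\nu)\ge e^{-\rho T}/T$ for all $t$, the guard keeps $B_t(\nu)\le T(\nu_1-\tau)$, and by (1) there is no violation. By Lemma 2, the opposite event has probability at most $e^{-\rho T}/T$. The violation never exceeds $T$, so $\mathcal V_\nu(T)\le e^{-\rho T}$.

**Throughput.** Theorem 5 now gives the upper bound. It also gives the limit when $d(\mu_1,\tau)\le\rho$, since then $\mathcal P(\mu,\rho)=\{e_1\}$. So assume that $d(\mu_1,\tau)>\rho$ and that $T$ is large.

By the Hoeffding and Azuma inequalities, the following hold with probability tending to one, for all $k$ and all $t\le T$:

- $|\bar\mu_k-\mu_k|\le\delta$, where the outcomes of each rate are regarded as drawn in advance;
- the numbers of successes and failures of rate $k$ are within $T^{2/3}$ of $\mu_kP_k(t)$ and $(1-\mu_k)P_k(t)$, respectively.

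We work on this event.

*Step 1: a test for negligible density.* Put $\epsilon=2T^{-1/3}$, and let $\nu^\epsilon$ denote the projection of $\nu$ onto $[\epsilon,1-\epsilon]^K$. Let $n\ge0$ satisfy $\sum_kn_k\le1$ and $\|P(t)-Tn\|_\infty\le T^{2/3}$.

Projection reduces each likelihood factor by at most a factor $1-\epsilon$. Hence $L_t(\nu)\le e^{2\epsilon T}L_t(\nu^\epsilon)$ and $d(\mu_k,\mu_k^\epsilon)\le2\epsilon$. Log-ratios of projected probabilities are at most $\log(1/\epsilon)$ in absolute value, so
$$\log\frac{L_t(\mu^\epsilon)}{L_t(\nu^\epsilon)}\ge T\big[D_n(\mu,\nu^\epsilon)-2\epsilon-2K\epsilon\log(1/\epsilon)\big].$$
By (6), $-\log f_t(\nu)\ge TD_n(\mu,\nu^\epsilon)-o(\delta T)$, uniformly in $\nu$, $n$ and $t$. Consequently
$$D_n(\mu,\nu^\epsilon)\ge\rho+\delta\quad\Longrightarrow\quad f_t(\nu)<e^{-\rho T}/T.\tag{9}$$

*Step 2: exploration finishes in time.* Put $b_T=(\rho+\delta)/d(\mu_1,\tau+\delta)$, which tends to a limit in $(0,1)$. During exploration, $P=N$ and every proposed debt is at most $Kn_0$. A channel that causes a rejection therefore has $\nu_1<\tau+Kn_0/T$, and so $\nu_1^\epsilon\le\tau+\delta$.

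Once $N_1\ge b_TT$, implication (9) with $n=P(t-1)/T$ excludes every such channel. Exploration thus ends before time $T$, with $N_1\le b_TT+1$.

*Step 3: the plan is completed.* Since $\mu^-\le\mu$, Lemma 1 shows that either $\hat p=e_1$, or $I_\mu(\hat p)\ge\rho+\delta$ when $I$ is computed with target $\tau+\delta$. In both cases $\hat p_1\ge b_T$. So if the proposals switch to the other rates, they do so with $\hat p_1T\le N_1\le\hat p_1T+1$.

Suppose that the first $j\ge0$ of those proposals have been accepted and the session is not over. Put
$$u=\frac{j}{(1-\hat p_1)T}\le1,\qquad n=(\hat p_1,u\hat p_2,\dots,u\hat p_K).$$
The current value of $P$ is $Tn+O(\sqrt T)$. A channel that rejects the next proposal must satisfy
$$\nu_1-\sum_kn_k(\nu_1-\nu_k)\le\tau+O(T^{-1/2}).$$
The left side is a convex combination of the coordinates of $\nu$, so $\nu^\epsilon$ satisfies (7) with target $\tau+\delta$. Lemma 4, applied with that target, gives $D_n(\mu,\nu^\epsilon)\ge\rho+\delta$. By (9), this channel cannot cause a rejection.

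By induction, all these proposals are accepted, and $P(T)=T\hat p+O(\sqrt T)$. The same estimate holds if the session ends before the switch, since then $\hat p_1\ge1-O(T^{-1/2})$.

*Step 4: the plan is nearly optimal.* Let $p$ attain (2). Since $I_\mu(e_1)=d(\mu_1,\tau)>\rho$, we have $I_\mu(p)\ge\rho$ even if $p=e_1$. Fix $x\in(0,1)$ and put $q=(1-x)p+xe_1$. Then $q_1d(\mu_1,\tau)>\rho$.

If $p$ uses a rate with $\mu_k<\mu_1$, evaluate the formula of Lemma 1 for $q$ at the value $\eta>0$ that is optimal for $p$. This gives $J_\mu(q)>J_\mu(p)\ge\rho$. If $p$ uses no such rate, then $J_\mu(q)=J_\mu(e_1)>\rho$. In both cases $I_\mu(q)>\rho$.

By continuity, $q$ is feasible in the planning step for large $T$. Therefore
$$R_\mu(\hat p)\ge R_{\mu^-}(\hat p)\ge R_{\mu^-}(q)\ge R_\mu(q)-2r_K\delta.$$
Letting $T\to\infty$ and then $x\to0$ proves $\liminf_T\Theta_\mu(T)\ge F(\mu,\rho)$. ∎

### 8.5 Proof of Theorem 7

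**Parts (a) and (b).** Let $\nu\in\mathcal M\cap(0,1)^K$ have positive margin, and suppose that $\mathcal V_\nu(T)\le e^{-\theta(\nu_1-\tau)T+o(T)}$. We claim that every $p$ with $p\cdot\nu<\tau$ and $g_\mu(p,\nu)<0$ has a neighborhood $U$ with $\mathbb P_\mu(P(t)/t\in U)\to0$.

Choose $a$ and $a'$ with
$$\nu_1-\tau<a<\nu_1-p\cdot\nu,\qquad D_p(\mu,\nu)<a'<\theta a.$$
Let $U=\{q:\nu_1-q\cdot\nu>a,\ D_q(\mu,\nu)<a'\}$. Put $T=\lfloor(at-1)/(\nu_1-\tau)\rfloor$, which exceeds $t$ for large $t$. If $P(t)/t\in U$, then
$$B_T(\nu)\ge B_t(\nu)>at\ge T(\nu_1-\tau)+1.$$
Since the policy is horizon-free, (1) gives
$$\mathbb P_\nu(P(t)/t\in U)\le\mathcal V_\nu(T)\le e^{-\theta at+o(t)}.$$
As $a'<\theta a$, Lemma 3 proves the claim.

For (b), let $p\notin\mathcal Q(\mu,\theta)$, with witness $\nu$. Move $\nu$ slightly toward the constant vector with entries $(1+\tau)/2$. By convexity of $g_\mu(p,\cdot)$ it remains a witness, and the claim now applies. Compactness of $\{p:R_\mu(p)\ge F^\infty+c\}$ for each $c>0$ finishes the proof.

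For (a), let $p\ne e_1$, and take $\nu=(\tau+\gamma,\tau/2,\dots,\tau/2)$ and $\theta=\rho/\gamma$. As $\gamma\to0$, the divergence $D_p(\mu,\nu)$ stays bounded, while $\nu_1-p\cdot\nu\ge(1-p_1)\tau/2$. So the claim applies for small $\gamma$. By compactness, $P(t)/t\to e_1$ in probability.

**Part (c): violation.** Use guard (4) with arbitrary proposals, and play $e_1$ after a rejection. Let $\nu$ be the true channel. Suppose that $B_T(\nu)>T(\nu_1-\tau)+y$ for some $y\ge0$.

At the last accepted proposal, say at time $t\le T$, we have $B_t(\nu)=B_T(\nu)>t(\nu_1-\tau)$. Acceptance therefore implies $f_{t-1}(\nu)<e^{-\theta B_T(\nu)}$. By Lemma 2, the supposed event has probability at most $e^{-\theta(T(\nu_1-\tau)+y)}$. Integrating over $y\ge0$ gives the violation bound.

**Part (c): strict mixtures.** Call $q$ *strict for* $\mu'\in[0,1]^K$ if $g_{\mu'}(q,\nu)>0$ for all $\nu\in\mathcal M$ with $q\cdot\nu\le\tau$. The set of strict pairs $(\mu',q)$ is open, because $\mathcal M$ is compact and $g$ is jointly lower semicontinuous.

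Fix $\mu\in\mathcal M$ with $\tau<\mu_1<1$. Strict mixtures lie in $\mathcal Q(\mu,\theta)$, and $e_1$ is strict. We show that $q=(1-x)p+xe_1$ is strict whenever $p\in\mathcal Q(\mu,\theta)$ and $0<x<1$.

Let $\nu\in\mathcal M$ satisfy $q\cdot\nu\le\tau$. Then either $p\cdot\nu<\tau$ or $p\cdot\nu=\nu_1=\tau$. In both cases $g_\mu(p,\nu)\ge0$. Since
$$g_\mu(q,\nu)=(1-x)\,g_\mu(p,\nu)+x\,d(\mu_1,\nu_1),$$
the left side can vanish only if $\nu_1=\mu_1$ and $g_\mu(p,\nu)=0$. In that case $p\cdot\nu<\tau$ and $p_1<1$. Raising $\nu_1$ then changes $g_\mu(p,\nu)$ at rate $-\theta(1-p_1)<0$, contradicting $p\in\mathcal Q(\mu,\theta)$.

Two facts follow. The segment from any strict mixture to $e_1$ is strict. Also, $F^\infty(\mu,\theta)$ is the supremum of $R_\mu$ over the strict mixtures with rational coordinates.

**Part (c): proposals.** Enumerate the rational points of $\mathcal S$, and draw $\xi$ uniformly from $(0,\varepsilon)$ once. At time $t$, if $\min_kN_k<\sqrt t$, propose a least-used rate.

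Otherwise, consider the first $t$ points. Call a point *certified* if it is strict for every $\mu'\in[0,1]^K$ with $|\mu'_k-\hat\mu_k|\le N_k^{-1/4}$ for all $k$. Propose the first certified point whose value $R_{\hat\mu}$ is within $\xi$ of the best certified value. If there is no certified point, propose $e_1$.

**Part (c): convergence.** All statements below hold almost surely under $\mu$. We have $N(t)-P(t)=o(t)$. By the law of the iterated logarithm, $|\hat\mu_k-\mu_k|=o(N_k^{-1/4})$ for each rate that is used infinitely often.

First, *no limit point of $P(t)/t$ along rejection times is strict.* To see this, pass to a subsequence along which $P(t)/t\to q$ and the rejecting channels converge to some $\nu$. The first inequality in (4) gives $q\cdot\nu\le\tau$. The second, together with (6) and lower semicontinuity, gives $g_\mu(q,\nu)\le0$. Here the nonnegative divergence terms with $q_k=0$ may be dropped.

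Second, every rate is used infinitely often. Otherwise all late proposals would be for a least-used rate, and only finitely many of them could be accepted. Then $P(t)/t\to e_1$ along rejection times, which we have just excluded.

It follows that, from some time on, every certified point is strict for $\mu$. By openness, each strict rational point is certified at all sufficiently late non-exploratory times. The best certified value therefore tends to $F^\infty$. With probability one, no rational point has value exactly $F^\infty-\xi$. So every late non-exploratory proposal equals $q^\circ$, the first strict rational point with $R_\mu(q^\circ)>F^\infty-\xi$.

At most $K(\sqrt t+1)$ exploratory proposals are accepted by time $t$. Hence all limit points of $P(t)/t$ lie on the segment from $q^\circ$ to $e_1$. This segment is strict, so there are only finitely many rejections. Thus $P(t)/t\to q^\circ$, and bounded convergence gives $\liminf_T\Theta_\mu(T)\ge F^\infty(\mu,\theta)-\varepsilon$. ∎
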